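\documentclass[reqno,12pt]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\smin}{\mathsf{s}_{\min}}
\newcommand{\smax}{\mathsf{s}_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The exact range of the operator limit of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Banerjee constructed an operator limit $\mathcal{W}$ of the $n\times n$ Wigner matrices $W_n$, where convergence is tested on finitely many functions and powers. For real entries with all moments finite, we determine how far this extends when the number $k$ of test functions and the highest power $L$ grow with $n$. Let $\kappa$ be the condition number of the map $\mathcal{W}^l\varphi\mapsto W_n^l\varphi$, and let $\tau=kL^3/n$. For deterministic delocalized test spaces, such as the step functions on $k$ equal intervals, the map is asymptotically isometric if and only if $\tau\to0$. For these spaces and $kL=o(n)$, $\log\kappa$ is at least of order $\sqrt{\tau}$ in probability. This order is exact for $L\le n^{1/2-\varepsilon}$, and for $L\le n^{1-\varepsilon}$ if the third moment vanishes. When $kL=o(n)$ and $\tau\to\infty$, we prove that $\log\kappa\ge(2/3-o(1))\sqrt\tau$ with high probability for all test spaces at once, including those chosen after seeing the matrix. The GOE shows that $2/3$ cannot be increased.
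\end{abstract}

\maketitle

\section{Introduction}

Wigner's semicircular law describes the eigenvalues of a large symmetric random matrix $W_n$. An operator limit should also describe how the matrix acts on vectors. Banerjee \cite{Ban} regards $W_n$ as a kernel acting on step functions on $[0,1]$, and constructs a self-adjoint limit $\mathcal{W}$ on a Hilbert space $\mathcal{H}\supset L^2[0,1]$. His convergence theorem shows in particular that the inner products of the vectors $W_n^l\mathbb{I}_P$ tend to those of the vectors $\mathcal{W}^l\mathbb{I}_P$, for fixed powers $l$ and fixed intervals $P$. He expects that finer spectral resolutions need different operators.

We ask where $\mathcal{W}$ stops describing the matrix. Take $k$ intervals and all powers up to $L$, and consider the linear map that sends $\mathcal{W}^l\mathbb{I}_P$ to $W_n^l\mathbb{I}_P$. A dimension count allows this map to be an isometry until $kL$ is about $n$. We show that it is asymptotically isometric exactly when
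\[
\tau:=kL^3/n\longrightarrow0 .
\]
The obstruction is at the spectral edge. A polynomial of degree $L$ can concentrate there on a window of width $L^{-2}$. That window holds about $n/L^3$ eigenvalues, and they have to carry $k$ dimensions.

One formula describes the condition number $\kappa$ of the map on both sides of the threshold:
\begin{equation}\label{eq:main}
\log\kappa\asymp\sqrt{kL^3/n}\qquad\text{in probability.}
\end{equation}
We prove the lower bound in \eqref{eq:main} whenever $kL=o(n)$. For the upper bound we also assume $L\le n^{1/2-\varepsilon}$, or $L\le n^{1-\varepsilon}$ if the entries have vanishing third moment. Below the threshold, \eqref{eq:main} is the exact rate of convergence to the operator limit. Above it, no choice of test functions helps. If $\tau\to\infty$ and $kL=o(n)$, then $\log\kappa\ge(2/3-o(1))\sqrt\tau$ even for test functions that depend on $W_n$, and the constant $2/3$ is optimal.

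The closest earlier results concern $k=1$. Ding and Trogdon \cite{DT} treat the orthogonal polynomials of the spectral measure at one vector up to degree $n^{1/6-\varepsilon}$, and Chen and Trogdon \cite{CT} study the Lanczos algorithm on Wigner matrices for a small power of $n$ steps. The scale $n^{1/3}$ is that of the stochastic Airy operator \cite{RRV}. Kwak \cite{Kwak} derives this operator from the Lanczos recursion of a Wigner matrix, comparing Gram matrices of size about $n^{1/3}$ with their Gaussian analogues. He allows any deterministic starting vector and heavier tails than we do. In approximation theory, Adcock, Platte and Shadrin \cite[Corollary 3.2, Remark 3.4]{APS}, building on \cite{CR,Rak}, consider scalar polynomials of degree $L$ bounded by $1$ at $n$ quantiles of the semicircular law. They show that the largest possible supremum grows like $\exp(\Theta(\sqrt{L^3/n}))$. So for $k=1$ and deterministic nodes, the exponent in \eqref{eq:main} is theirs. Related potential theory is applied to the Lanczos method in \cite{Kui}. For blocks, \cite{CEMMR} bounds the least singular value of a square Krylov matrix with a Gaussian starting block in terms of eigenvalue gaps.

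What is new here is the dependence on $k$, the two-sided estimate for random eigenvalues and eigenvectors with no logarithmic loss, and the optimal constant over all test spaces. There are three main tools. The first is a local semicircle law in operator norm on delocalized $k$-dimensional subspaces. It saves a factor $n^{\varepsilon}\sqrt k$ over applying the isotropic law \cite{KY,BEKYY} entry by entry. The second is a sampling inequality for matrix-valued measures that allows an arbitrary small set of bad cells. The third is a construction of badly sampled vector polynomials from Blaschke--Potapov products.

\section{Notations and organization}

We use the following conventions.
\begin{enumerate}
\item $\sigma$ is the semicircular law on $[-2,2]$, and $\beta_l$ is its $l$th moment. Its orthonormal polynomials are given by $u_l(2\cos\theta)=\sin((l+1)\theta)/\sin\theta$.
\item $|\cdot|$ is the Euclidean norm. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\mathrm{tr}}$.
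\item The integers $1\le k\le n$ and $L\ge1$ may depend on $n$. We put $s=kL/n$ and $\tau=kL^3/n$, so that $L\sqrt s=\sqrt\tau$ and $ns^{3/2}=k\sqrt\tau$.
\item The constants $c,C>0$ do not depend on $n,k,L$. The symbols $O_\PP$ and $o_\PP$ have their usual meaning. For $\xi_n\ge0$, we write $\xi_n=\Omega_\PP(a_n)$ if $\lim_{c\downarrow0}\limsup_n\PP(\xi_n\le ca_n)=0$.
\item We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\PP(|\xi|>n^{\varepsilon}a)\le n^{-D}$ for all fixed $\varepsilon,D>0$ and large $n$, uniformly in the other parameters.
\end{enumerate}
Section \ref{sec:wig} defines the matrices. Section \ref{sec:sections} defines the map that compares them with their limit. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}.

\section{Wigner matrices}\label{sec:wig}

\begin{definition}
In this paper a Wigner matrix is a real symmetric matrix $W=W_n=(x_{ab}/\sqrt n)$ with $(x_{ab})_{a\le b}$ independent and centered. The off-diagonal variables have a common law of variance $1$, and the diagonal ones have a common law of positive variance. Both laws are independent of $n$ and have all moments finite.
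\end{definition}

The GOE is the Gaussian case with diagonal variance $2$. We write $\lambda_i$ for the eigenvalues of $W$ and $q_i$ for orthonormal eigenvectors.

A function $\varphi$ that is constant on each cell $((a-1)/n,a/n]$ is identified with the vector $n^{-1/2}(\varphi(a/n))_{a\le n}$. This is an isometry from a subspace of $L^2[0,1]$ onto $\R^n$, and it turns the kernel operator of \cite{Ban} into $W$. Thus $k$ orthonormal step functions $\varphi_1,\dots,\varphi_k$ are the columns of an $n\times k$ matrix $V$ with $V^TV=I$.

\begin{definition}
A sequence of deterministic $n\times k$ matrices $V$ is \emph{flat} if $V^TV=I$ and $\max_a|V^Te_a|^2\le Ck/n$.
\end{definition}

The main example consists of the normalized indicators of $k$ intervals, each made of $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ cells. It is flat with $C=2$.

\section{Finite sections of the limiting space}\label{sec:sections}

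The spectral measure of $\mathcal{W}$ at a unit vector of $L^2[0,1]$ is $\sigma$ \cite{Ban}. By polarization, $\langle\mathcal{W}^l\varphi_i,\mathcal{W}^{l'}\varphi_j\rangle=\beta_{l+l'}\delta_{ij}$. Hence for a polynomial $f=(f_1,\dots,f_k)^T$ with values in $\R^k$,
\[
\Big\|\sum_jf_j(\mathcal{W})\varphi_j\Big\|_{\mathcal H}^2=\int|f|^2\,d\sigma=:\|f\|_\sigma^2 .
\]
So the span of $\{\mathcal{W}^l\varphi_j:l\le L,\ j\le k\}$ is isometric to the space $\mathcal{P}_L$ of such polynomials of degree at most $L$. We need nothing else about $\mathcal{H}$.

\begin{definition}
For any real $n\times k$ matrix $V$, define $T_L:\mathcal{P}_L\to\R^n$ by $T_Lf=\sum_jf_j(W)Ve_j$. Let $\smax$ and $\smin$ be the maximum and minimum of $|T_Lf|$ over $\|f\|_\sigma=1$. Put
\[
\Delta_L=\|T_L^*T_L-I\|,\qquad \kappa_L=\kappa_L(V)=\smax/\smin,
\]
with $\kappa_L=\infty$ if $\smin=0$.
\end{definition}

In an orthonormal basis, $T_L$ is the block Krylov matrix $[V,u_1(W)V,\dots,u_L(W)V]$. The number $\Delta_L$ is the largest error in an inner product of two unit vectors when $\mathcal{W}$ is replaced by $W$. The convergence in \cite{Ban} gives $\Delta_L\to0$ in probability in the main example, for fixed $k$ and $L$.

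With $v_i=V^Tq_i$ and the matrix-valued measure $\mu=\sum_iv_iv_i^T\delta_{\lambda_i}$, we have
\begin{equation}\label{eq:T}
|T_Lf|^2=\sum_i|v_i^Tf(\lambda_i)|^2=\int f^T\,d\mu\,f .
\end{equation}
Both $\Delta_L$ and $\kappa_L$ are nondecreasing in $L$. If $V^TV=I$, then $T_L$ is isometric on constants. In that case $\smin\le1\le\smax$, and therefore
\begin{equation}\label{eq:DK}
\kappa_L^2\ge1+\Delta_L,\qquad\text{and}\qquad \kappa_L^2\le\frac{1+\Delta_L}{1-\Delta_L}\quad\text{if }\Delta_L<1 .
\end{equation}

\section{The range of convergence}\label{sec:results}

Throughout, $W$ is a Wigner matrix as defined in Section \ref{sec:wig}.

\begin{theorem}\label{thm:order}
Let $V$ be flat and $kL=o(n)$.
\begin{enumerate}[(a)]
\item We have $\log\kappa_L=\Omega_\PP(\sqrt\tau)$.
\item Suppose that $L\le n^\alpha$ for a fixed $\alpha<1/2$, or that $\E x_{12}^3=0$ and $L\le n^\alpha$ for a fixed $\alpha<1$. Then $\log\kappa_L=O_\PP(\sqrt\tau)$.
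\end{enumerate}
\end{theorem}

The threshold itself needs no restriction on $k$, $L$ or the third moment.

\begin{corollary}\label{cor:iff}
Let $V$ be flat. Then $\Delta_L\to0$ in probability if and only if $kL^3=o(n)$. In that case $\Delta_L$ is both $O_\PP(\sqrt\tau)$ and $\Omega_\PP(\sqrt\tau)$.
\end{corollary}

Beyond the threshold the lower bound holds for all test spaces at once.

\begin{theorem}\label{thm:lower}
Let $kL=o(n)$ and $\tau\to\infty$. For every $\varepsilon>0$, with probability tending to one,
\[
\log\kappa_L(V)\ge\Big(\frac23-\varepsilon\Big)\sqrt{\frac{kL^3}{n}}\qquad\text{for every real $n\times k$ matrix $V$.}
\]
\end{theorem}

\begin{theorem}\label{thm:goe}
Let $W$ be the GOE, and let $V$ be deterministic with $V^TV=I$. If $kL=o(n)$ and $\tau/\log^2n\to\infty$, then $\tau^{-1/2}\log\kappa_L\to2/3$ in probability.
\end{theorem}

\begin{remark}
We do not prove that the constant $2/3$ is attained for non-Gaussian entries. Nor do we claim that the restrictions on $L$ in Theorem \ref{thm:order}(b) are necessary.
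\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

For $z=E+i\eta$ put
\[
G=(W-z)^{-1},\qquad m_n=\frac1n\Tr G,\qquad m=\int\frac{d\sigma(x)}{x-z},\qquad X=V^TGV-mI .
\]
Then $m+m^{-1}=-z$ and $|m|<1$. For $\eta>0$ define
\[
\rho=\im m,\qquad \ell=\frac\rho\eta=\frac{|m|^2}{1-|m|^2},\qquad \Psi=\sqrt{\frac{\ell}{n}},\qquad \delta=\sqrt k\,\Psi .
\]
We use the following known results.
\begin{enumerate}[(F1)]
\item \cite[Theorem 2.12]{BEKYY}. For deterministic unit vectors $y,y'$, for $|z|\le5$ and $\eta\ge n^{-1+c}$, we have $y^T(G-m)y'\prec\Psi+(n\eta)^{-1}$. The bound is uniform over entry laws with uniformly bounded moments and variances bounded below. (The normalization in \cite{BEKYY} differs by a factor $1+O(1/n)$, whose effect is absorbed in the error.)
\item \cite[Theorem 1.2]{LY}, applied to $\pm W$. We have $(\|W\|-2)_+=O_\PP(n^{-2/3})$.
\item Let $g$ be a standard Gaussian vector. If $A$ is real, symmetric and traceless, then $\|g^TAg\|_{L^q}\le C(\sqrt q\|A\|_{\HS}+q\|A\|)$ for $q\ge2$, by the Hanson--Wright inequality \cite{RV}. If $Q$ is a nonzero nonnegative polynomial of degree at most $4$, then $\PP(Q(g)\le t\,\E Q(g))\le Ct^{1/4}$ \cite{CW}.
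\end{enumerate}

Fix $\alpha'\in(1/3,1/2)$, or $\alpha'\in(1/3,1)$ if $\E x_{12}^3=0$. For Theorem \ref{thm:order}(b) we take $\alpha'>\alpha$.

\begin{definition}
The point $z$ is \emph{admissible} if $\eta>0$, $|z|\le5$, $\delta\le\rho$ and $\ell\le n^{\alpha'}$.
\end{definition}

The condition $\delta\le\rho$ is the same as $n\eta\rho\ge k$. At admissible points,
\begin{equation}\label{eq:adm}
\ell\ge c,\qquad \delta\le1,\qquad \frac{k}{n\eta}\le\delta,\qquad \frac1{n\eta}\le\Psi,\qquad \frac1\eta\le\frac\ell\delta\le\sqrt{n\ell}.
\end{equation}
In particular (F1) applies there, with error $\Psi$.

\subsection{A local law in operator norm}

\begin{proposition}\label{prop:local}
Let $V$ be flat. Uniformly over admissible $z$,
\begin{equation}\label{eq:local}
\E\|X(z)\|^2\le C\delta^2=C\,\frac{k\im m(z)}{n\eta}.
\end{equation}
Moreover, for each fixed $K\ge1$,
\begin{equation}\label{eq:small}
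\PP\big(\|\im X\|\le\delta/K\big)\le\PP_{\mathrm{GOE}}\big(\|\im X\|\le3\delta/K\big)+C_K(\ell^{-1/2}+n^{-c}).
\end{equation}
\end{proposition}

We treat the GOE by a loop equation, in the spirit of \cite{BMP}. We then interpolate and expand in cumulants, as is done in \cite{LP,BvH}.

\begin{proof}
\textbf{The Gaussian case.} For a smooth function $F$ of $m_n$, Gaussian integration by parts in $1+zm_n=n^{-1}\Tr WG$ gives
\[
\E\big[(m_n-m)(m_n-m^{-1})F\big]=-\E\Big[\frac{\Tr G^2}{n^2}F+\frac{2\Tr G^3}{n^3}\partial F+\frac{2\Tr G\bar G^2}{n^3}\bar\partial F\Big].
\]
The first coefficient on the right has modulus at most $\im m_n/(n\eta)$, and the other two at most $2\im m_n/(n\eta)^2$. Take $F=\overline{(m_n-m)}/(m_n-m^{-1})$ and put $\Lambda=|m_n-m|$. Since $|m_n-m^{-1}|\ge\im m_n+\rho$ and $n\eta\rho\ge1$, we get
\[
\E\Lambda^2\le\frac{3\,\E\Lambda}{n\eta}+\frac2{(n\eta)^2},\qquad\text{so}\qquad \E\Lambda^2\le\frac{C}{(n\eta)^2}.
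\]

By orthogonal invariance we may replace $V$ by an independent, uniformly distributed isometry $U$. Let $A$ be real, symmetric and traceless, and let $y\in\R^k$ be a unit vector. Then $Uy$ has the law of $g/|g|$, which is independent of $|g|$. Hence $\|y^TU^TAUy\|_{L^q}\le n^{-1}\|g^TAg\|_{L^q}$. Take a $1/4$-net of at most $9^k$ vectors $y$, and use (F3) with $q=2k$. This gives
\[
\E\|U^TAU\|^2\le Cn^{-2}\big(k\|A\|_{\HS}^2+k^2\|A\|^2\big).
\]
Apply this, conditionally on $W$, to the real and imaginary parts of $G-m_nI$. As $\|G\|_{\HS}^2=n\im m_n/\eta$, we obtain from \eqref{eq:adm}
\[
\E\|X\|^2\le C\Big(\E\Lambda^2+\frac{k(\rho+\E\Lambda)}{n\eta}+\frac{k^2}{(n\eta)^2}\Big)\le C\delta^2 .
\]

\textbf{A smooth norm.} Let $W_t=\sqrt t\,W+\sqrt{1-t}\,\widetilde W$, where $\widetilde W=(\tilde x_{ab}/\sqrt n)$ is an independent GOE. In the rest of the proof all quantities refer to $W_t$. Let $Y$ be either $X/\delta$ or $K\im X/\delta$; constants may depend on $K$. Put
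\[
p=\lceil\log(k+1)\rceil+2,\qquad S=1+\Tr(YY^*)^p,\qquad N=S^{1/(2p)},\qquad Z=Y/N .
\]
Then $\max(1,\|Y\|)\le N\le2\max(1,\|Y\|)$ and $\Tr(ZZ^*)^p\le1$. Let $\phi$ be smooth on $[1,\infty)$ with $|\phi^{(j)}(y)|\le Cy^{2-j}$ for $0\le j\le5$. We claim that
\begin{equation}\label{eq:gronwall}
\Big|\frac{d}{dt}\E\phi(N)\Big|\le C(\ell^{-1/2}+n^{-c})\,\E N^2 .
\end{equation}
With $\phi(y)=y^2$, Gronwall's lemma and the Gaussian case then give $\sup_t\E N^2\le C$, which proves \eqref{eq:local}. A function $0\le\phi\le1$ equal to $1$ on $[1,2]$ and to $0$ on $[3,\infty)$ then gives \eqref{eq:small}.

\textbf{The derivatives.} Let $\Gamma=V^TG$ and $g_a=\Gamma e_a$. Let $\partial_{ab}$ be the derivative in the direction $J=e_ae_b^T+e_be_a^T$, or $J=e_ae_a^T$ if $a=b$. Then
\[
\partial_{ab}^jX=(-1)^jj!\,\Gamma J(GJ)^{j-1}\Gamma^T .
\]
This is a sum of rank one matrices $g_cg_d^T$, each multiplied by $j-1$ entries of $G$, with all indices in $\{a,b\}$. A derivative of $S$ is a sum of traces in which some factors $Y,Y^*$ are replaced by their derivatives. The rank one matrices cut such a trace into scalars. After division by $S=N^{2p}$, these scalars are entries of $n\times n$ matrices
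\[
M=(\delta N)^{-1}\Gamma_1^T\,\Omega\,\Gamma_2,\qquad \Gamma_1,\Gamma_2\in\{\Gamma,\bar\Gamma\},
\]
where $\Omega$ is a possibly empty alternating product of $Z$ and $Z^*$. Also, the $i$th derivative of $\phi(S^{1/(2p)})$ in $S$ is $O(N^2S^{-i})$. So for $1\le r\le5$, the chain rule writes $\partial_{ab}^r\phi(N)$ as a sum of $O(p^r)$ terms
\begin{equation}\label{eq:mono}
O(N^2)\cdot F^{1}_{c_1d_1}\cdots F^{r}_{c_rd_r}.
\end{equation}
Each $F^i$ is $G$, $\bar G$ or a matrix of type $M$. Neither the matrices nor the prefactor depend on $a,b$. Of the $2r$ indices, $r$ are $a$ and $r$ are $b$. At least one factor is of type $M$. If $r\le4$, a trace of length $2p$ is cut in at most four places, so some factor has $\Omega$ of length at least $p/2-1$. We call such a factor \emph{long}.

Flatness and (F1) give $|g_a|\prec\delta$ and $|\Gamma\mathbf 1|\le\sqrt n(1+O_\prec(\delta))$, where $\mathbf 1=(1,\dots,1)^T$. Further,
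\[
\|\Gamma\|^2=\eta^{-1}\|\rho I+\im X\|\le\eta^{-1}(\rho+\delta N)\le2\ell N .
\]
Using (F1), \eqref{eq:adm} and $\operatorname{rank}M\le k$, we conclude that
\begin{equation}\label{eq:F}
M_{cd}\prec\delta,\qquad G_{cd}-m\delta_{cd}\prec\Psi\le\delta,\qquad \|F^i\|\le2\ell/\delta,\qquad \|F^i\|_{\HS}\prec\sqrt{n\ell}.
\end{equation}
If $\Omega$ has length $l$, H\"older's inequality gives $\|\Omega\|_{\mathrm{tr}}\le k^{1-l/(2p)}$. For a long factor this is at most $2k^{3/4}$, whence
\begin{equation}\label{eq:long}
n^{-1}\|M\|_{\mathrm{tr}}\le4\delta k^{-1/4}\le4\Psi^{1/2}.
\end{equation}
The same number bounds $n^{-1}\sum_a|M_{aa}|$ and $n^{-2}\sum_{a,b}|M_{ab}|$.

\textbf{The expansion.} We have
\[
\frac d{dt}\E\phi(N)=\frac1{2\sqrt n}\sum_{a\le b}\E\Big[\Big(\frac{x_{ab}}{\sqrt t}-\frac{\tilde x_{ab}}{\sqrt{1-t}}\Big)\partial_{ab}\phi(N)\Big].
\]
Let $x$ be centered, with all moments finite and with cumulants $\mathsf c_r$. Then
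\[
\E xF(x)=\sum_{r=2}^{R}\frac{\mathsf c_r}{(r-1)!}\E F^{(r-1)}(x)+O\Big(\sup_{|y|\le n^{1/4}}|F^{(R)}(y)|+n^{-D}\|F^{(R)}\|_\infty\Big).
\]
This follows from Taylor's formula at $0$, since there is no error for polynomials of degree less than $R$. We use $R=4$ off the diagonal and $R=2$ on it. The off-diagonal terms with $r=2$ cancel against the Gaussian ones. Up to bounded coefficients, what is left is the expectation of
\[
n^{-1}\sum_a\partial_{aa}^2\phi(N),\qquad n^{-2}\sum_{a\ne b}\partial_{ab}^4\phi(N),\qquad \E x_{12}^3\cdot n^{-3/2}\sum_{a\ne b}\partial_{ab}^3\phi(N),
\]
together with the remainders.

Changing the $(a,b)$ entry of $W_t$ by $O(n^{-1/4})$ preserves the bounds $G_{cd}\prec1$ and $|g_c|\prec\delta$ for $c,d\in\{a,b\}$, by the resolvent series. It changes $Y$ by $O_\prec(n^{-1/4})$ in norm. So all derivatives in the remainders are $O_\prec(N^2)$, and the remainders sum to $O_\prec(n^{-1/2}N^2)$. By \eqref{eq:long}, the first two sums are $O_\prec(\Psi^{1/2}N^2)$.

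The third sum is present only if $\E x_{12}^3\ne0$, and then $\alpha'<1/2$. In each term \eqref{eq:mono} we may include $a=b$, at a cost $O_\prec(n^{-1/2}N^2)$. The number of factors with indices $ab$ or $ba$ is three or one. If it is three, then Cauchy--Schwarz and \eqref{eq:F} bound the sum of the products over $a,b$ by $O_\prec(n\ell)$. If it is one, the sum has the form $\sum_{a,b}F^1_{aa}F^2_{ab}F^3_{bb}$. Write $F^1_{aa}=\gamma_1+O_\prec(\delta)$ and $F^3_{bb}=\gamma_3+O_\prec(\delta)$, with $\gamma_i\in\{0,m,\bar m\}$ according to the type of $F^i$. Since $n\delta\|F^2\|\le2n\ell$, the sum equals
\[
\gamma_1\gamma_3\,\mathbf 1^TF^2\mathbf 1+O_\prec(n\ell).
\]
If $\gamma_1\gamma_3\neq0$, then $F^2$ must be of type $M$, and $|\mathbf 1^TF^2\mathbf 1|\le|\Gamma\mathbf 1|^2/\delta\le2n/\delta+O_\prec(n)$. So the third sum is at most
\[
Cp^3N^2\big((k\ell)^{-1/2}+O_\prec(\ell/\sqrt n)\big).
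\]
Finally, $p^3\le C\sqrt k$ and $p\le C\log n$. The exceptional events in $\prec$ are negligible, because $N\ge1$ and all derivatives are deterministically at most $n^C$. This proves \eqref{eq:gronwall}.
\end{proof}

We record the edge law in the form needed below.

\begin{lemma}\label{lem:edge}
Let $t=t_n\to0$ and $nt^{3/2}\to\infty$. For every continuous, compactly supported $g$,
\[
\frac1{nt^{3/2}}\sum_ig\Big(\frac{\lambda_i-2}{t}\Big)\longrightarrow\frac1\pi\int_{-\infty}^0g(y)\sqrt{-y}\,dy\qquad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Fix $w$ with $\im w>0$. For $k=1$ and large $n$, the point $z=2+tw$ is admissible, with $\ell\asymp t^{-1/2}$. Averaging \eqref{eq:local} over $V\in\{\pm n^{-1/2}\}^n$ gives $\E|m_n-m|^2\le C\ell/n=o(t)$. Hence $t^{-1/2}\im m_n(2+tw)\to\im\sqrt w$ in probability. The two sides are the integrals of $\im(y-w)^{-1}$ against the two measures in the statement. Convergence of these Poisson integrals implies vague convergence; to apply this, pass to subsequences that converge almost surely on a countable dense set of $w$.
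\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

In the scalar case one places zeros at the nodes nearest to the edge \cite{CR,Rak,APS}. Here each eigenvalue imposes only one linear condition on a vector in $\R^k$. We meet these conditions with a matrix Blaschke product \cite{Pot}, whose determinant does not depend on $V$.

Fix $\varepsilon\in(0,1)$. Since $ns^{3/2}\to\infty$, by (F2) we may assume that $\|W\|\le2+\varepsilon s/2$. For $x\in[-2-s,2+s]$ write
\[
x+s=\xi+\xi^{-1},\qquad|\xi|\le1 .
\]
If $x\le2-s$, then $|\xi|=1$. If $x=2-s+sy$ with $0\le y\le2$, then $\xi=e^{-w}$ with $w=\sqrt{sy}\,(1+O(s))$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues above $2-s$, with parameters $\xi_j,y_j,w_j$. Let $\xi_0,y_0,w_0$ be the parameters of $x_0=2+\varepsilon s$, so that $y_0=1+\varepsilon$.

\textbf{The product.} Put $b_j(\xi)=(\xi-\xi_j)/(1-\xi_j\xi)$. Starting from $B_0=I$, define
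\[
B_j(\xi)=B_{j-1}(\xi)\big(I-\Pi_j+b_j(\xi)\Pi_j\big),
\]
where $\Pi_j$ is the orthogonal projection onto a line of $\R^k$ containing $B_{j-1}(\xi_j)^Tv_j$. Then $B=B_d$ is analytic on the closed unit disc, with real Taylor coefficients $\hat B_l$, and
\begin{equation}\label{eq:BP}
\|B(\xi)\|\le1,\qquad v_j^TB(\xi_j)=0\quad(1\le j\le d),\qquad \det B=\prod_{j=1}^db_j .
\end{equation}

\textbf{A polynomial close to it.} Let $L_0=\lceil s^{-1/2}\rceil$ and $L_1=L-L_0$, so that $L/L_0\sim\sqrt\tau$. Put
\[
\tilde B(\xi)=\sum_{l\ge0}\frac{(L_1-l)_+-(L_1-L_0-l)_+}{L_0}\,\hat B_l\,\xi^l .
\]
Fej\'er means do not increase the supremum norm, so $\|\tilde B\|\le2L/L_0\le2\sqrt\tau$ on the disc. The difference $B-\tilde B$ vanishes to order at least $L_1-L_0$ at $0$. Therefore $\|B(\xi)-\tilde B(\xi)\|\le C\sqrt\tau|\xi|^{L_1-L_0}$. Now set
\[
H(x)=\xi^{-L_1}\tilde B(\xi)+\xi^{L_1}\tilde B(\xi^{-1}).
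\]
This is a real matrix polynomial in $x$ of degree at most $L_1$. Its second term is a polynomial in $\xi$, bounded by $2\sqrt\tau$ on the circle and hence in the disc. Since $|\xi|^{-L_0}\le C$,
\begin{equation}\label{eq:H}
\|H(x)-\xi^{-L_1}B(\xi)\|\le C\sqrt\tau\qquad(-2-s\le x\le2+s).
\end{equation}
By \eqref{eq:BP} and \eqref{eq:H}, $|H(\lambda_i)^Tv_i|\le C\sqrt\tau\,|v_i|$ for every eigenvalue.

\textbf{Testing the map.} Let $\chi$ be the positive multiple of $\sum_{l\le L_0}(l+1)u_l$ with $\int\chi^2d\sigma=1$. Apply \eqref{eq:T} to the columns of $\chi H$, and then to those of $\chi I$. This gives
\begin{equation}\label{eq:test}
\smin^2\int\chi^2\|H\|_{\HS}^2\,d\sigma\le\sum_i\chi(\lambda_i)^2|H(\lambda_i)^Tv_i|^2\le C\tau\sum_i\chi(\lambda_i)^2|v_i|^2\le C\tau k\,\smax^2 .
\end{equation}
We have $l+1\le u_l(x_0)\le(l+1)e^{l\sqrt{\varepsilon s}}$. Hence $\chi(x_0)^2\ge L_0^3/3$, and every scalar polynomial $f$ of degree at most $L$ satisfies $f(x_0)^2\le(L+1)^3e^{2\sqrt{\varepsilon\tau}}\int f^2d\sigma$. We use this for the entries of $\chi H$. The arithmetic-geometric mean inequality gives $\|B\|_{\HS}\ge\sqrt k\,|\det B|^{1/k}$. So \eqref{eq:H} and \eqref{eq:test} yield
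\begin{equation}\label{eq:det}
\kappa_L(V)\ge c\,\tau^{-5/4}e^{-\sqrt{\varepsilon\tau}}\Big(\xi_0^{-L_1}\prod_{j=1}^d|b_j(\xi_0)|^{1/k}-C\sqrt\tau\Big).
\end{equation}
The right side does not depend on $V$.

\textbf{The constant.} First, $\log\xi_0^{-L_1}=(\sqrt{1+\varepsilon}+o(1))\sqrt\tau$. Next, uniformly in $0<y_j\le1+\varepsilon/2$,
\[
\log|b_j(\xi_0)|=\log\frac{\sinh((w_0-w_j)/2)}{\sinh((w_0+w_j)/2)}=\log\frac{\sqrt{y_0}-\sqrt{y_j}}{\sqrt{y_0}+\sqrt{y_j}}+o(1).
\]
Apply Lemma \ref{lem:edge} with $t=s$, recalling that $ns^{3/2}=k\sqrt\tau$. It shows that $d=O_\PP(k\sqrt\tau)$, and that $(k\sqrt\tau)^{-1}\sum_j\log|b_j(\xi_0)|$ converges in probability to
\[
\frac1\pi\int_0^1\log\frac{\sqrt{y_0}-\sqrt y}{\sqrt{y_0}+\sqrt y}\,\sqrt{1-y}\,dy .
\]
This integral increases with $y_0$. At $y_0=1$, the substitution $y=u^2$ and an integration by parts give the value $-\frac4{3\pi}\int_0^1\sqrt{1-u^2}\,du=-\frac13$. So \eqref{eq:det} gives
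\[
\inf_V\log\kappa_L(V)\ge\Big(1-\frac13-\sqrt\varepsilon-o_\PP(1)\Big)\sqrt\tau .
\]
As $\varepsilon$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:order}(b)}

To $f\in\mathcal{P}_L$ we associate
\begin{equation}\label{eq:P}
P(\zeta)=\zeta^L(1-\zeta^2)f(\zeta+\zeta^{-1}),\qquad\text{for which}\qquad\int_0^{2\pi}|P(e^{i\theta})|^2d\theta=4\pi\|f\|_\sigma^2 .
\end{equation}
It is a polynomial of degree at most $2L+2$. The first lemma handles small $\tau$, and also bounds $\smax$ for large $\tau$.

\begin{lemma}\label{lem:ellipse}
Let $V$ be flat and $\varepsilon>0$. There are $\tau_0\in(0,1]$ and $\Xi<\infty$ such that, if $n$ is large, $R\ge1$ and $kR^3/n\le\tau_0$, then with probability at least $1-\varepsilon$,
\[
\Delta_{L}\le\Xi\,e^{2L/R}\sqrt{kR^3/n}\qquad\text{for all }L\ge1 .
\]
\end{lemma}

\begin{proof}
Let $r=e^{-1/R}$, and consider the ellipse $z=\zeta+\zeta^{-1}$, $\zeta=re^{-i\theta}$. On it $m=-\zeta$. On its upper half $\rho=r\sin\theta$, while $\ell\asymp R$ and $\delta\asymp\sqrt{kR/n}$ are constant. Let $\theta_1=\arcsin(\delta/r)$. If $\tau_0$ is small, then $\theta_1\le1/(2R)$, and by (F2) the event $\mathcal{A}=\{\|W\|\le2+R^{-2}/4\}$ has probability at least $1-\varepsilon/2$. We claim that
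\begin{equation}\label{eq:ell}
\E\,\mathbb{I}_{\mathcal A}\|X(z)\|^2\le C\delta^2\qquad\text{on the whole ellipse.}
\end{equation}
For $\theta_1\le\theta\le\pi-\theta_1$ this is \eqref{eq:local}. Let $0\le\theta\le\theta_1$, and let $z_1=E_1+i\eta_1$ be the point with angle $\theta_1$. Then $\re z\ge2+R^{-2}/2$ and $|z-z_1|\le C\eta_1\le CR^{-2}$. So on $\mathcal A$ we have $|\lambda_i-z|\ge c|\lambda_i-z_1|$ for all $i$, and
\[
\|V^T(G(z)-G(z_1))V\|\le C\eta_1\|G(z_1)V\|^2=C\|\im V^TG(z_1)V\|\le C(\delta+\|X(z_1)\|).
\]
Also $|m(z)-m(z_1)|\le C\delta$. This proves \eqref{eq:ell} on this arc. The arc near $\pi$ is treated in the same way, and the lower half follows by conjugation.

Put $\Sigma^2=\int\|X(z)\|^2|1-\zeta^2|^{-2}d\theta$. Since $\int|1-\zeta^2|^{-2}d\theta\le CR$, we have $\E\,\mathbb{I}_{\mathcal A}\Sigma^2\le CkR^2/n$. On $\mathcal A$, Cauchy's formula gives
\[
\big||T_Lf|^2-\|f\|_\sigma^2\big|=\frac1{2\pi}\Big|\oint f(z)^TX(z)f(z)\,dz\Big|\le Ce^{2L/R}\int|P(\zeta)|^2\frac{\|X(z)\|}{|1-\zeta^2|}\,d\theta .
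\]
By \eqref{eq:P} and Cauchy--Schwarz on the coefficients, $|P(\zeta)|\le C\sqrt R\,\|f\|_\sigma$ for $|\zeta|=r$. We use this for one factor $|P|$, and Cauchy--Schwarz in $\theta$ for the rest. The result is $\Delta_L\le Ce^{2L/R}\sqrt R\,\Sigma$. Markov's inequality finishes the proof.
\end{proof}

For large $\tau$, the measure $\mu$ need not be comparable to $\sigma$ on every cell at the resolution of $\mathcal P_L$. The next lemma shows that the cost of the bad cells depends only on their total length. Below, $|B|$ is normalized Lebesgue measure on the circle. The function $(1-g)^2$ in the proof is borrowed from Havin's lemma on bounded analytic functions.

\begin{lemma}\label{lem:sampling}
Given $0<c_0\le C_0$, there are $c_1,c,C>0$, independent of $k$, with the following property. Let $\nu$ be a measure on the unit circle whose values are positive semidefinite $k\times k$ matrices. Divide the circle into arcs of length $h$. Let $B$ be a union of such arcs with $|B|\le1/10$, and suppose that $c_0hI\le\nu(J)\le C_0hI$ for each remaining arc $J$. If $D\ge2$ and $Dh\le c_1$, then every $\mathbb{C}^k$-valued polynomial $P$ of degree at most $D$ satisfies
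\[
\int P^*\,d\nu\,P\ge c\,e^{-CD|B|}\int|P|^2\,d\theta .
\]
\end{lemma}

\begin{proof}
\textbf{A weight.} Let $g$ be the outer function in the disc with $|g|=e^{-2}$ on $B$, $|g|=1$ on $B^c$, and $g(0)=e^{-2|B|}$. Put $F=(1-g)^2-(1-g(0))^2$. Then $F(0)=0$ and $|F|\le5$. On $B$ we have $\re F\ge1-2e^{-2}-e^{-4}-\frac1{25}\ge\frac12$. The mean of $|1-g|^2$ on the circle is at most $2-2g(0)\le4|B|$, so $\int|F|\,d\theta\le C|B|$.

Let $\zeta\Phi'(\zeta)=2DF(\zeta)$, and put $w=|e^{-\Phi}|^2$ on the circle. By the Schwarz lemma $|\Phi'|\le10D$. So $w$ varies by a bounded factor on arcs of length $O(1/D)$. Also $\max w\le e^{CD|B|}\min w$.

\textbf{The weighted mass is not concentrated on $B$.} For an analytic $\psi$ with bounded derivative, $\int\langle\zeta\psi',\psi\rangle d\theta=2\pi\sum_jj|\hat\psi_j|^2\ge0$. Apply this to $Pe^{-\Phi}$ and $P^\sharp e^{-\Phi}$, where $P^\sharp(\zeta)=\zeta^D\overline{P(1/\bar\zeta)}$. On the circle,
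\[
|P^\sharp|=|P|,\qquad \re\langle\zeta P',P\rangle+\re\langle\zeta (P^\sharp)',P^\sharp\rangle=D|P|^2 .
\]
Adding the two inequalities gives $\int(1-4\re F)|P|^2w\,d\theta\ge0$. The first factor is at most $-1$ on $B$ and at most $21$ elsewhere. Therefore
\begin{equation}\label{eq:mass}
\int|P|^2w\,d\theta\le22\int_{B^c}|P|^2w\,d\theta .
\end{equation}

\textbf{A weighted Bernstein inequality.} The integral means of $|Pe^{-\Phi}|^2$ increase with the radius. Since $|\Phi'|\le10D$, it follows that
\[
\int|P(re^{i\theta})|^2w(e^{i\theta})\,d\theta\le C\int|P|^2w\,d\theta\qquad(1-1/D\le r\le1).
\]
The same bound for $P^\sharp$ extends this to $1\le r\le1+1/D$. Now $|P'(e^{i\theta})|^2$ is at most $CD^2$ times the average of $|P|^2$ over the disc of radius $1/D$ about $e^{i\theta}$. By Fubini's theorem,
\begin{equation}\label{eq:bern}
\int|P'|^2w\,d\theta\le CD^2\int|P|^2w\,d\theta .
\end{equation}

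\textbf{Summing over the good arcs.} Let $J$ be an arc outside $B$, and let $\theta_0\in J$. On $J$, the function $P-P(e^{i\theta_0})$ is an integral over $t\in J$ of the constant vectors $\pm\partial_tP(e^{it})$ times indicators of subarcs. Minkowski's inequality gives
\[
\sqrt{c_0h}\,|P(e^{i\theta_0})|\le\Big(\int_JP^*d\nu\,P\Big)^{1/2}+\sqrt{C_0h}\int_J|P'|\,d\theta .
\]
Square this and average over $\theta_0$ to get $\int_J|P|^2d\theta\le C\int_JP^*d\nu\,P+Ch^2\int_J|P'|^2d\theta$. Multiply by $\max_Jw$, sum over $J$, and use \eqref{eq:mass} and \eqref{eq:bern}:
\[
\int|P|^2w\,d\theta\le C\max w\int P^*d\nu\,P+C(Dh)^2\int|P|^2w\,d\theta .
\]
For small $c_1$ the last term can be absorbed, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}(b)]
Passing to subsequences, we may assume that $\tau\to0$ or that $\tau\ge c$. In the first case, use Lemma \ref{lem:ellipse} with $R=L$, and \eqref{eq:DK}.

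Let $\tau\ge c$. Then $L^{-1}\le C\sqrt s\to0$. Lemma \ref{lem:ellipse} with $R=(\tau_0n/k)^{1/3}$ gives $\log\smax=O_\PP(\tau^{1/3})=O_\PP(\sqrt\tau)$. It remains to bound $\smin$.

For each eigenvalue $\lambda_i=2\cos\theta_i\in(-2,2)$, let $\nu$ put the mass $v_iv_i^T/\sin^2\theta_i$ at both points $e^{\pm i\theta_i}$. For $P$ as in \eqref{eq:P}, we have $\int P^*d\nu\,P\le8|T_Lf|^2$. Take $D=2L+2$, and arcs of length $h\asymp1/L$ with $Dh\le c_1$. Here $c_1$ corresponds to the absolute constants $c_0,C_0$ found below.

Consider an arc $J$ whose center $\theta$ has $\varsigma:=|\sin\theta|\ge K\sqrt s$, where $K$ is a large constant. Put $E=2\cos\theta$, $\eta=h\varsigma/10$, and $z_j=E+ij\eta$ for $j=1,2$. The image $\mathcal I$ of $J$ under $2\cos$ satisfies
\[
[E-3\eta,E+3\eta]\subset\mathcal I\subset[E-20\eta,E+20\eta].
\]
Since $|m'(z)|\le|z^2-4|^{-1/2}$, we have $|\im m(z_j)-\varsigma|\le h/10\le\varsigma/20$. At both points $\ell\asymp L$ and $\delta\asymp\sqrt s$, so they are admissible for large $K$. By \eqref{eq:local}, outside an event of probability $Cs/\varsigma^2$,
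\[
0.9\,\varsigma I\le\im V^TG(z_j)V\le1.1\,\varsigma I\qquad(j=1,2).
\]
We integrate the inequalities
\[
\frac1{1+y^2}-\frac{3/2}{4+y^2}\le\mathbb{I}_{|y|\le3},\qquad \mathbb{I}_{|y|\le20}\le\frac{401}{1+y^2},\qquad y=\frac{x-E}{\eta},
\]
against $\mu$. This gives $(0.9-\frac34\cdot1.1)\eta\varsigma I\le\mu(\mathcal I)\le442\,\eta\varsigma I$. Hence $c_0hI\le\nu(J)\le C_0hI$ with absolute constants.

Let $B$ be the union of the arcs with $\varsigma<K\sqrt s$ and the arcs where these bounds fail. Then
\[
\E|B|\le C\sqrt s+Cs\int_{|\sin\theta|\ge\sqrt s}\frac{d\theta}{\sin^2\theta}\le C\sqrt s .
\]
So $|B|\le1/10$ with probability tending to one, and $D|B|=O_\PP(\sqrt\tau)$. Lemma \ref{lem:sampling} and \eqref{eq:P} give $-\log\smin=O_\PP(\sqrt\tau)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:order}(a) and Corollary \ref{cor:iff}}

\begin{lemma}\label{lem:one}
If $V$ is flat and $1\le k\le n$, then $\Delta_1=\Omega_\PP(\sqrt{k/n})$.
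\end{lemma}

\begin{proof}
The matrix $V^TWV$ is a block of $T_1^*T_1-I$. We may assume that $k$ is constant or tends to infinity. In the first case $\sqrt n(V^TWV)_{11}$ tends in law to $N(0,2)$, by flatness and Lyapunov's theorem.

In the second case, $n\|V^TWV\|_{\HS}^2$ is a quadratic form in the standardized entries, with a matrix $0\le A\le CI$. Its mean $\Tr A$ equals $k(k+1)$ for the GOE. The variances of our entries are comparable to those of the GOE, so $\Tr A\asymp k^2$. The variance of the form is at most $C\|A\|_{\HS}^2\le Ck^2$. Hence $\|V^TWV\|^2\ge k^{-1}\|V^TWV\|_{\HS}^2\ge ck/n$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}(a)]
We again pass to subsequences. If $\tau\to\infty$, use Theorem \ref{thm:lower}. If $\tau$ is bounded, then by \eqref{eq:DK} it suffices to show $\Delta_L=\Omega_\PP(\sqrt\tau)$. For bounded $L$ this follows from Lemma \ref{lem:one}. So let $\tau$ be bounded and $L\to\infty$.

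Fix $\varepsilon>0$, and take $\tau_0,\Xi$ from Lemma \ref{lem:ellipse}. By monotonicity we may replace $L$ by $\lfloor cL\rfloor$ and assume $\tau\le\tau_0$. Let $z=2+i\eta$ with $\eta=2A^2/L^2$, where the constant $A\ge4$ is chosen last. Then
\[
|m|^L\to e^{-A},\qquad \rho\sim\frac AL,\qquad \ell\sim\frac L{2A},\qquad \frac\delta\rho\sim\sqrt{\frac{\tau}{2A^3}},\qquad n\eta^{3/2}\ge A^3 .
\]
In particular $z$ is admissible.

\textbf{The resolvent is controlled by $\Delta_L$.} The function $f(x)=(x-z)^{-1}$ has the expansion $-\sum_l(-m)^{l+1}u_l(x)$, and $\|f\|_\sigma^2=\ell$. Let $f_i$ be the part with $iL\le l<(i+1)L$. Then $\|f_i\|_\sigma\le|m|^{iL}\sqrt\ell$. On the event of Lemma \ref{lem:ellipse} with $R=L$, the series converges on the support of $\mu$, and
\[
\im X=\eta\sum_{i,j\ge0}\int\bar f_if_j\,d(\mu-\sigma I).
\]
The $(i,j)$ integral has norm at most $\Delta_{(\max(i,j)+1)L}\|f_i\|_\sigma\|f_j\|_\sigma$. We apply Lemma \ref{lem:ellipse} to all terms except $i=j=0$, and sum the geometric series. This gives
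\begin{equation}\label{eq:res}
\|\im X\|\le\rho\big(\Delta_L+C\,\Xi\,e^{-A}\sqrt\tau\big),
\end{equation}
with $C$ independent of $A$.

\textbf{The resolvent fluctuates.} Consider first the GOE. By Lemma \ref{lem:edge}, if $A\ge A_0(\varepsilon)$ and $n$ is large, then $[2-\eta,2]$ contains at least $cn\eta^{3/2}$ eigenvalues with probability at least $1-\varepsilon$. On this event $B=\im G-\rho I$ satisfies $\|B\|_{\HS}^2\ge cn\eta^{-1/2}\ge cn\ell$.

Let $\mathcal G$ be an independent $n\times k$ standard Gaussian matrix, and let $U=\mathcal G(\mathcal G^T\mathcal G)^{-1/2}$. Then $\im X$ has the law of $U^TBU$, and
\[
\|U^TBU\|\ge|\mathcal G^TB\mathcal Ge_1|/\|\mathcal G\|^2 .
\]
Given $B$, the square of the numerator is a polynomial of degree $4$ with mean at least $k\|B\|_{\HS}^2$. Also $\|\mathcal G\|^2\le9n$ with probability tending to one. By (F3) there is $K=K(\varepsilon)$, independent of $A$, with $\PP_{\mathrm{GOE}}(\|\im X\|\le3\delta/K)\le2\varepsilon$. Since $\ell\to\infty$, \eqref{eq:small} gives $\PP(\|\im X\|\le\delta/K)\le3\varepsilon$ for our matrix and large $n$.

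Combining this with \eqref{eq:res}, we have with probability at least $1-4\varepsilon$
\[
\Delta_L\ge\Big(\frac1{2KA^{3/2}}-C\,\Xi\,e^{-A}\Big)\sqrt\tau .
\]
The bracket is positive when $A$ is large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If $\tau\to0$, then $kL=o(n)$ and eventually $L\le n^{1/3}$. Theorem \ref{thm:order} and \eqref{eq:DK} give both bounds on $\Delta_L$.

Suppose instead that $\tau\ge c$ along a subsequence. If $k/n\not\to0$ along it, then $\Delta_L\not\to0$ by Lemma \ref{lem:one}. Otherwise put $L'=\lfloor(cn/k)^{1/3}\rfloor\le L$. Then $kL'=o(n)$ and $kL'^3/n\to c$. Theorem \ref{thm:order}(a) and \eqref{eq:DK} show that $\Delta_{L'}$ does not tend to zero in probability. Hence neither does $\Delta_L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:goe}}

The lower bound is Theorem \ref{thm:lower}. For the upper bound, note first that
\[
\smax^2\le\sum_{l\le L}\|u_l(W)\|^2\le(L+1)^3\exp\big(2L\sqrt{(\|W\|-2)_+}\big).
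\]
By (F2), $\log\smax=O(\log n)+O_\PP(\tau^{1/3})=o_\PP(\sqrt\tau)$.

To bound $\smin$ we use the block tridiagonal model of the GOE \cite{DE,BV}. Starting from $V_0=V$, take at each step the polar decomposition of the part of $WV_l$ orthogonal to $V_0,\dots,V_l$. This produces mutually orthogonal isometries $V_l$ with
\[
WV_l=V_{l-1}B_l+V_lA_l+V_{l+1}B_{l+1},\qquad V_{-1}=0 .
\]
By orthogonal invariance, the $k\times k$ blocks $A_0,B_1,A_1,\dots$ are independent. Each $A_l$ is distributed as a $k\times k$ corner of $W$. Each $B_l$ is positive definite, and $nB_l^2$ is Wishart with $n-lk$ degrees of freedom. Define matrix polynomials by $P_{-1}=0$, $P_0=I$ and
\[
P_{l+1}B_{l+1}=P_l(x-A_l)-P_{l-1}B_l .
\]
The columns of $P_0,\dots,P_L$ form a basis of $\mathcal P_L$, and $T_L$ maps them to the orthonormal columns of $V_0,\dots,V_L$. Therefore
\begin{equation}\label{eq:inv}
\smin^{-2}\le\sum_{l\le L}\int\|P_l(x)\|_{\HS}^2\,d\sigma(x).
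\end{equation}

Put $b_l=\sqrt{1-lk/n}$, $\omega=(k/n)^{1/3}$ and $C_l=B_l/b_l$. The Wishart moments are $\E C_l^2=I$ and $\E C_l^{-2}=\frac{n-lk}{n-lk-k-1}I$. Hence $\E(C_l-C_l^{-1})^2=O(\omega^3)I$. Since $(C_l^{\pm1}-I)^2\le(C_l-C_l^{-1})^2$, we get
\[
\E(C_l^{\pm1}-I)^2\le C\omega^3I,\qquad \|\E C_l^{\pm1}-I\|\le C\omega^3,
\]
where the second bound follows by expanding the square. Also $\E A_l=0$ and $\E A_l^2\le2\omega^3I$.

Fix $x\in[-2,2]$. Let $t_l=x/b_l$, $Q_0=0$ and $Q_l=P_{l-1}C_l$. The recursion becomes
\[
P_{l+1}=(t_lP_l-Q_l)\,b_lB_{l+1}^{-1}-P_lA_lB_{l+1}^{-1},\qquad Q_{l+1}=P_lC_{l+1}.
\]
Thus $(P_{l+1},Q_{l+1})=(t_lP_l-Q_l,\,P_l)+\mathcal R_l$. Note that $b_l/b_{l+1}=1+O(\omega^3)$. Conditionally on the past, and in Hilbert--Schmidt norm, the mean of $\mathcal R_l$ is therefore at most $C\omega^3\|(P_l,Q_l)\|_{\HS}$. Its second moment is at most $C\omega^3\|(P_l,Q_l)\|^2_{\HS}$.

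Let $r_l+r_l^{-1}=t_l$ with $|r_l|\ge1$ and $\im r_l\ge0$. Define
\[
\mathcal N_l(P,Q)^2=\|P-r_l^{-1}Q\|_{\HS}^2+\omega^2\|Q\|_{\HS}^2 ,
\]
so that $c\omega\|(P,Q)\|_{\HS}\le\mathcal N_l(P,Q)\le C\|(P,Q)\|_{\HS}$. In the coordinates $(y,y')=(P-r_l^{-1}Q,\omega Q)$, the map $(P,Q)\mapsto(t_lP-Q,P)$ reads $(y,y')\mapsto(r_ly,\ \omega y+r_l^{-1}y')$. Its norm is at most $|r_l|+\omega$. Moreover $\mathcal N_{l+1}\le(1+d_l/\omega)\mathcal N_l$, where $d_l=|r_{l+1}^{-1}-r_l^{-1}|$. So $\mathcal E_l=\E\,\mathcal N_l(P_l,Q_l)^2$ satisfies $\mathcal E_0=k$ and
\[
\mathcal E_{l+1}\le(1+d_l/\omega)^2\big((|r_l|+C\omega)^2+C\omega\big)\mathcal E_l .
\]

The numbers $t_l$ move monotonically through an interval of length $O(s)$, and $|dr^{-1}/dt|\le|t^2-4|^{-1/2}$. Hence $\sum_{l<L}d_l/\omega\le C\sqrt s/\omega=C\tau^{1/6}$. Also $L\omega=\tau^{1/3}$. Finally, since $|x|\le2$,
\[
\sum_{l<L}\log|r_l|\le\sum_{l<L}\operatorname{arcosh}(1/b_l)=(1+o(1))\sum_{l<L}\sqrt{lk/n}=\Big(\frac23+o(1)\Big)\sqrt\tau .
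\]
These bounds are uniform in $x$, so \eqref{eq:inv} gives $\E\,\smin^{-2}\le n^C\exp((4/3+o(1))\sqrt\tau)$. As $\log n=o(\sqrt\tau)$, Markov's inequality gives $-\log\smin\le(2/3+o_\PP(1))\sqrt\tau$. \qed

\begin{thebibliography}{BEKYY14}

\bibitem[APS19]{APS} B. Adcock, R. B. Platte and A. Shadrin, Optimal sampling rates for approximating analytic functions from pointwise samples, \emph{IMA J. Numer. Anal.} 39 (2019); arXiv:1610.04769.

\bibitem[Ban25]{Ban} D. Banerjee, Operator limit of Wigner matrices I, arXiv:2503.23940.

\bibitem[BEKYY14]{BEKYY} A. Bloemendal, L. Erd\H{o}s, A. Knowles, H.-T. Yau and J. Yin, Isotropic local laws for sample covariance and generalized Wigner matrices, \emph{Electron. J. Probab.} 19 (2014); arXiv:1308.5729.

\bibitem[BV16]{BV} A. Bloemendal and B. Vir\'ag, Limits of spiked random matrices II, \emph{Ann. Probab.} 44 (2016).

\bibitem[BMP22]{BMP} P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles, \emph{Comm. Math. Phys.} 390 (2022).

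\bibitem[BvH24]{BvH} T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, \emph{Geom. Funct. Anal.} 34 (2024).

\bibitem[CW01]{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} 8 (2001).

\bibitem[CEMMR25]{CEMMR} T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao, Does block size matter in randomized block Krylov low-rank approximation?, arXiv:2508.06486.

\bibitem[CT23]{CT} T. Chen and T. Trogdon, Stability of the Lanczos algorithm on matrices with regular spectral distributions, arXiv:2302.14842.

\bibitem[CR92]{CR} D. Coppersmith and T. J. Rivlin, The growth of polynomials bounded at equally spaced points, \emph{SIAM J. Math. Anal.} 23 (1992).

\bibitem[DT21]{DT} X. Ding and T. Trogdon, A Riemann--Hilbert approach to the perturbation theory for orthogonal polynomials: applications to numerical linear algebra and random matrix theory, arXiv:2112.12354.

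\bibitem[DE02]{DE} I. Dumitriu and A. Edelman, Matrix models for beta ensembles, \emph{J. Math. Phys.} 43 (2002).

\bibitem[KY13]{KY} A. Knowles and J. Yin, The isotropic semicircle law and deformation of Wigner matrices, \emph{Comm. Pure Appl. Math.} 66 (2013).

\bibitem[Kui00]{Kui} A. B. J. Kuijlaars, Which eigenvalues are found by the Lanczos method?, \emph{SIAM J. Matrix Anal. Appl.} 22 (2000).

\bibitem[Kwa26]{Kwak} H.-G. Kwak, Operator limits of random matrices: edge universality and sharp approximations, arXiv:2610.35808.

\bibitem[LY14]{LY} J. O. Lee and J. Yin, A necessary and sufficient condition for edge universality of Wigner matrices, \emph{Duke Math. J.} 163 (2014).

\bibitem[LP09]{LP} A. Lytova and L. Pastur, Central limit theorem for linear eigenvalue statistics of random matrices with independent entries, \emph{Ann. Probab.} 37 (2009).

\bibitem[Pot60]{Pot} V. P. Potapov, The multiplicative structure of $J$-contractive matrix functions, \emph{Amer. Math. Soc. Transl. (2)} 15 (1960).

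\bibitem[Rak07]{Rak} E. A. Rakhmanov, Bounds for polynomials with a unit discrete norm, \emph{Ann. of Math.} 165 (2007).

\bibitem[RRV11]{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, \emph{J. Amer. Math. Soc.} 24 (2011).

\bibitem[RV13]{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013).

\end{thebibliography}

\end{document}
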